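# Calibrating the Log and SICA penalties in high dimensional linear models: The limits of tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log and SICA penalties have two tuning parameters. Chen, Sun and Fine (2016) showed that tuning both produces a good local maximizer under mild conditions on the effect size, and asked how the two should be calibrated in an algorithm. We determine what calibration can achieve for three algorithms that start at zero and linearize the penalty: coordinate descent with local linear approximation (LLA), LLA itself, and the concave convex procedure. The setting is the Gaussian linear model with noise variance $\sigma^2$, $p$ covariates, at most $s$ non-zero effects, $s$ large, and sample size $n\gtrsim s\log^2 s\log p$. We take the worst case over designs whose sparse eigenvalues of order $s\log^2 s$ are bounded above and below. If the algorithm and its tuning may change at every step, the smallest effect size $d$ that permits exact selection with probability $1-\delta$, for $\delta\le e^{-2}$, satisfies

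$$nd^2/\sigma^2\asymp \log p+s^{1/q}\log(1/\delta),$$

where $q=1$ for Log and $q=2$ for SICA. The second term is unavoidable even with oracle tuning and any number of steps. The bound is attained by a Lasso fit followed by coordinate descent at $O(\log\log s)$ tuning values. If the tuning is held fixed, $\log(s/\delta)$ replaces $\log(1/\delta)$. With SCAD or MCP the same algorithm needs only $nd^2/\sigma^2\gtrsim\log(p/\delta)$.

**Keywords and phrases:** Folded concave penalties; calibration; coordinate descent; minimum effect size; lower bound.

## 1. Introduction

A genome-wide association study looks for a moderate number of causal variants among a very large number of correlated markers. Penalized regression is a standard tool for this task. When the penalty is concave, the objective function has many local solutions, and the analyst obtains only those that the algorithm reaches. A comparison of penalties should therefore take the algorithm into account.

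A simple example shows the difficulty. Suppose that $s$ important covariates are orthogonal, and that one unimportant covariate has correlation $1/(4\sqrt s)$ with each of them. This design is well conditioned. However, if every important coefficient is shrunk by an amount $w$, the unimportant covariate acquires an apparent effect $w\sqrt s/4$. A heavier penalty pushes this covariate toward zero, but it also increases $w$. We will show that, unless the effects are large, no sequence of Log or SICA tuning values escapes this conflict.

Common folded concave penalties include SCAD (Fan and Li, 2001), MCP (Zhang, 2010), SICA (Lv and Fan, 2009) and Log (Candès, Wakin and Boyd, 2008). Chen, Sun and Fine (2016) compared them through the existence of a local maximizer with the weak oracle property. By that criterion, Log and SICA with two tuning parameters need weaker conditions than SCAD. They computed their estimates by coordinate descent with LLA. They also noted that the calibration of Wang, Kim and Li (2013) handles one tuning parameter, and left the calibration of two as an open question.

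Most guarantees for computed solutions concern penalties that are eventually flat. For those, multi-stage methods select the true model at effect size $\sigma(\log p/n)^{1/2}$ (Zhang, 2013; Fan et al., 2018), and so does coordinate descent with a modified active set rule (Zhao, Liu and Zhang, 2018). Log and SICA are never flat. For Log, Loh and Wainwright (2017) retain an incoherence condition, while Zhang and Zhang (2012) and Ghosh, Gupta and Ghosh (2026) study global or suitable local solutions. Huang and Zhang (2012) give error bounds for repeated reweighting.

The closest earlier work is van de Geer, Bühlmann and Zhou (2011) on the adaptive Lasso, which is a limiting case of one Log reweighting. Under eigenvalue conditions they obtain exact selection at effect size $\sigma(s\log p/n)^{1/2}$. They also show that a weighted irrepresentable condition is essentially necessary for a weighted Lasso.

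We give matching lower and upper bounds over all calibrations, for Gaussian linear models with sparse eigenvalues of order $s\log^2s$ bounded above and below. At a fixed confidence level, the required effect size is of order $\sigma\{(s+\log p)/n\}^{1/2}$ for Log and $\sigma\{(\sqrt s+\log p)/n\}^{1/2}$ for SICA. Thus a power of $s$ cannot be avoided, but it is added to $\log p$ instead of multiplying it. The reason is that the two tuning parameters set two different thresholds, one for entering the model and one for leaving it. Only the first needs to grow with $p$.

## 2. Theoretical results

### 2.1. Notations and problem setup

Let $y=X\beta_0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and the fixed $n\times p$ matrix $X$ has columns $x_j$ with $\|x_j\|^2=n$. Here $\|\cdot\|$ is the Euclidean or the operator norm. Let $S$ be the support of $\beta_0$, and let $\beta^o$ be the least squares estimate on $S$.

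**Condition 1.** The penalty $p_\varpi$ has a continuous, non-negative and non-increasing derivative on $[0,\infty)$, and $W=p'_\varpi(0)\in(0,\infty)$.

Our main examples are

$$p'_\varpi(t)=W(1+t/\tau)^{-q},\qquad W,\tau>0. \tag{1}$$

The Log penalty $\lambda\log(t+\tau)$ has $q=1$ and $W=\lambda/\tau$. The SICA penalty $\lambda(1+\tau)t/(t+\tau)$ has $q=2$ and $W=\lambda(1+\tau)/\tau$. Let $\mathcal P_q$ be the class of all penalties satisfying Condition 1 for which $t^qp'_\varpi(t)$ is non-decreasing. It contains (1).

We allow three kinds of step from a current vector $b$. Write $w_j=p'_\varpi(|b_j|)$.

- A *sweep* is one cycle of coordinate descent with LLA. For $j=1,\dots,p$ in turn, it computes $z=b_j+x_j^\top(y-Xb)/n$ and replaces $b_j$ by $\mathrm{sgn}(z)(|z|-w_j)_+$.
- An *LLA step* (Zou and Li, 2008) minimizes $\|y-X\beta\|^2/(2n)+\sum_jw_j|\beta_j|$.
- A *concave convex (CCCP) step* (Kim, Choi and Oh, 2008) does the same with $w_j|\beta_j|$ replaced by $W|\beta_j|-(W-w_j)\,\mathrm{sgn}(b_j)\beta_j$.

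A *run* is any sequence of such steps starting from $b=0$. In a *fixed* run all steps use the same penalty. In a *calibrated* run the penalty may change arbitrarily between steps. Calibrated runs include warm starts along any path of $(\lambda,\tau)$, and every two-parameter version of the calibrated CCCP.

Fix $\kappa>1$ and $q>0$. The constants $M,A,K,s_0$ below are taken sufficiently large in that order. These and all other constants depend only on $\kappa$ and $q$, and for SCAD and MCP also on their fixed shape parameter $a$. Throughout, $s\ge s_0$, $0<\delta\le e^{-2}$, and $p\ge m=\lceil Ms\log^2s\rceil$.

**Condition 2.1.** For every set $J$ of at most $m$ covariates, the eigenvalues of $X_J^\top X_J/n$ lie in $[1/\kappa,\kappa]$.

**Condition 2.2.** $|S|\le s$ and $\min_{j\in S}|\beta_{0j}|\ge d$.

### 2.2. The limits of tuning

We begin with the lower bounds. Each holds on a single event for all runs at once, so the tuning may depend on both the data and the truth.

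**Proposition 1** (Lower bound for calibrated runs). *Let $n\ge Cm\log p$. There is a pair $(X,\beta_0)$ satisfying Conditions 2.1–2.2 with $d=c\sigma\{s^{1/q}\log(1/\delta)/n\}^{1/2}$ for which, with probability greater than $\delta$, no iterate of any calibrated run with penalties in $\mathcal P_q$ has support $S$.*

**Proposition 2** (Lower bound for fixed runs). *Let $n\ge Cm\log p$. There is a pair $(X,\beta_0)$ satisfying Conditions 2.1–2.2 with $d=c\sigma(s^{1/q}\log s/n)^{1/2}$ for which, with probability at least $1/2$, no iterate of any fixed run with a penalty in $\mathcal P_q$ has support $S$.*

For the upper bounds, put $\eta_p=\sigma\{\log(p/\delta)/n\}^{1/2}$ and $\eta_s=\sigma\{\log(s/\delta)/n\}^{1/2}$.

**Condition 3.1.** $A\eta_p\le W\le d/(16\kappa)$.

**Condition 3.2.** $p'_\varpi(\theta)\ge\theta$ for some $\theta\ge A\eta_s$.

**Condition 3.3.** For the same $\theta$, $\sqrt s\,p'_\varpi(d/4)\le\theta/A$.

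Let $\Lambda=\kappa\lceil\log_2m\rceil$. To *sweep to tolerance* means to stop after the first sweep that moves $b$ by at most $\sigma/(\Lambda\sqrt n)$ in Euclidean norm. Note that an LLA step from zero is the Lasso at level $W$.

**Proposition 3** (Upper bound for fixed runs). *Assume Conditions 1, 2.1–2.2 and 3.1–3.3. Take one LLA step from zero and then sweep to tolerance. With probability at least $1-\delta$, the output satisfies $\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta_0)$ and $\|\hat\beta-\beta^o\|\le\theta$.*

**Proposition 4** (Upper bound for calibrated runs). *Assume Conditions 2.1–2.2 with*

$$d=K\sigma\big[\{\log p+s^{1/q}\log(1/\delta)\}/n\big]^{1/2}. \tag{2}$$

*With probability at least $1-\delta$, the calibration of (1) given in Section 3 returns $\hat\beta$ with*

$$\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta_0),\qquad \|\hat\beta-\beta^o\|\le6\kappa\sigma\{\log(1/\delta)/n\}^{1/2}.$$

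A *rule* chooses a run and one of its iterates from $(X,y)$, knowing $(s,\sigma,\kappa,\delta)$. Let $d_{\rm cal}$ be the infimum of those $d$ for which some rule returns the support $S$ with probability at least $1-\delta$, for every $(X,\beta_0)$ satisfying Conditions 2.1–2.2. Define $d_{\rm fix}$ in the same way using only fixed runs.

**Theorem 1** (Sharp effect sizes). *Let $n\ge Cm\log p$. Whether the penalties are taken from (1) or from all of $\mathcal P_q$,*

$$d_{\rm cal}^2\asymp\frac{\sigma^2}{n}\Big(\log p+s^{1/q}\log\frac1\delta\Big),\qquad d_{\rm fix}^2\asymp\frac{\sigma^2}{n}\Big(\log p+s^{1/q}\log\frac s\delta\Big).$$

**Corollary 1** (Polynomial scaling). *Let $\sigma$ be fixed, $\log p\asymp n^\alpha$, $s\asymp n^\nu$ and $d\asymp n^{-\gamma_0}(\log n)^{1/2}$, where $\alpha,\nu>0$ and $\alpha+\nu<1$. A rule that is selection consistent uniformly under Conditions 2.1–2.2 exists if and only if the following holds.*

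| Penalty | Condition |
|---|---|
| Log | $2\gamma_0\le1-\max(\alpha,\nu)$ |
| SICA | $2\gamma_0\le1-\max(\alpha,\nu/2)$ |
| SCAD or MCP, with $a$ fixed | $2\gamma_0\le1-\alpha$ |

The proofs are in the Appendix.

By Corollary 1, the ranking based on the existence of a local maximizer can reverse for computed estimates. The values $\alpha=0.1$, $\nu=0.4$ and $\gamma_0=0.42$ satisfy the dimension and effect size conditions of Chen, Sun and Fine (2016). At these values SCAD with one tuning parameter is uniformly consistent, and no calibrated run with Log or SICA is. This does not contradict their Proposition 4, which does not say that an algorithm reaches the good maximizer.

By Theorem 1, their suggestion that two tuning parameters suffice is correct within $\mathcal P_q$. Allowing every penalty in this infinite dimensional class does not improve the order attained by (1).

Proposition 3 explains what the two parameters do. A zero coefficient enters when its score exceeds $W$. A coefficient already in the model is penalized by at least $\theta$ once its size falls below $\theta$. One might expect $\theta$ to have to exceed the largest of $p$ noise terms. However, false covariates enter because of shrinkage bias, and Lemma 2 shows that their noise is only of order $\eta_s$.

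Calibration removes the remaining factor $\log s$. The false covariates that survive at level $\theta$ lie in a small set that is independent of their noise. Their noise is therefore smaller still, and $\theta$ can be lowered again.

## 3. Algorithm and tuning parameter selection

Let $d$ be given by (2), and put $L=\log(1/\delta)$. Set

$$W=\frac d{16\kappa},\qquad \theta_l=2^lA\sigma\sqrt{L/n},\qquad \tau_l=\frac{\theta_l}{(W/\theta_l)^{1/q}-1}.$$

With these values, (1) gives $p'_\varpi(\theta_l)=\theta_l$. Let $l_0\ge1$ be the smallest integer with $4^{l_0}L\ge L+\log s$.

1. Compute the Lasso at level $W$.
2. For $l=l_0,l_0-1,\dots,1$, sweep to tolerance with tuning $(W,\tau_l)$, starting from the previous output.

In the usual parameters, $\lambda_l=W\tau_l$ for Log and $\lambda_l=W\tau_l/(1+\tau_l)$ for SICA. The slope at the origin stays fixed while $\tau$ decreases through $O(\log\log s)$ values. On the event of Proposition 4, the total number of sweeps is $O(s\log^2s\cdot nd^2/\sigma^2)$.

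Moving from the Lasso toward more concave penalties by warm starts was proposed by Mazumder, Friedman and Hastie (2011). Theorem 1 shows that the particular path above is optimal up to constants among calibrated runs.

## 4. Conclusion and discussion

For the algorithms studied here, the tail of the penalty's derivative determines how the required effect size grows with the number of important covariates. Tuning cannot change the exponent $1/q$. It can separate this cost from the cost of dimension, and calibration saves a further logarithmic factor.

These are worst case results for Gaussian linear models, and we have not optimized the constants. The lower bounds do not cover other starting values, exact minimization of the nonconvex coordinate problems, an added thresholding step, or the global solution. The schedule uses $\sigma$, $\kappa$ and an upper bound on $|S|$. The factor $\log^2s$ in Condition 2.1 comes from the cyclic order of the updates, and we do not know whether it can be removed.

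## Appendix

Divide $X$ by $\sqrt n$ and $y$ by $\sigma$. Measure coefficients and penalty slopes in units of $\sigma/\sqrt n$. The columns then have unit length, the noise is standard normal, and $d$ becomes $D=\sqrt n\,d/\sigma$.

Write $w=p'_\varpi$, $\Sigma=X^\top X$ and $L=\log(1/\delta)\ge2$. Let $\Pi_0$ be the projection on the span of $X_S$, and put $\xi=X^\top(I-\Pi_0)\varepsilon$. Then $\xi_S=0$, the vector $\xi$ is independent of $\beta^o$, and

$$X^\top(y-Xb)=\xi-\Sigma(b-\beta^o). \tag{3}$$

By Condition 2.1, for $z\in\mathbb R^n$ and $N\le m$,

$$\text{the $N$th largest of the values } |x_j^\top z| \text{ is at most } \sqrt{\kappa/N}\,\|z\|. \tag{4}$$

### A.1. Proofs of Propositions 1 and 2

Let $\rho=\min(1/4,1-1/\kappa)$. A *block of size $k$* consists of orthonormal important columns $x_1,\dots,x_k$, each with coefficient $D$, and one unimportant column

$$x_*=\phi\sum_{i\le k}x_i+\sqrt{1-\rho^2}\,f,\qquad \phi=\rho/\sqrt k.$$

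Here $f$ is a unit vector orthogonal to the $x_i$, and $x_*$ comes after the $x_i$ in the sweep order. Such designs are the usual counterexamples to irrepresentable conditions (Zhao and Yu, 2006; van de Geer, Bühlmann and Zhou, 2011). The eigenvalues of a block's Gram matrix lie in $[1-\rho,1+\rho]\subset[1/\kappa,\kappa]$.

We use mutually orthogonal blocks with at most $s$ important columns in total. The remaining columns are placed in their orthogonal complement and satisfy Condition 2.1. A normalized random sign matrix does so with positive probability when $n-2s\ge C'm\log p$ (Baraniuk et al., 2008). The whole design then satisfies Condition 2.1, and every step acts separately on each block.

Put $z_i=x_i^\top y$. In each block, $x_*^\top y=\xi_*+\phi\sum_iz_i$, where the $\xi_*\sim N(0,1-\rho^2)$ are independent across blocks. Outside an event of probability at most $4se^{-D^2/8}$, every block satisfies

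$$D/2\le z_i\le2D\ \text{ for all } i,\qquad|\xi_*|\le D. \tag{5}$$

Fix $0<t\le2D$. Call $b$ *trapped* in a block if $0\le b_i\le2D$ for all $i$, $0\le\phi b_*\le D/2$, and either all $b_i=0$ or $b_*\ge t$. The zero vector is trapped. A trapped vector does not have support $S$.

**Lemma 1.** *Assume (5) and $\rho\sqrt k\ge12$. A step with a penalty in $\mathcal P_q$ takes a trapped vector to a trapped vector in each of these cases:*

*(i) $\xi_*\ge t$ and $\rho\sqrt k\,\{t/(2D)\}^q\ge12$;*

*(ii) $\xi_*\ge-t$, $w(t)\ge t$ and $\rho\sqrt k\,\{t/(2D)\}^q\ge12$;*

*(iii) $\xi_*\ge2t$ and $w(t)\le t$.*

*Proof.* Let $\underline w=\min_iw(b_i)$. We first check that

$$w(b_*)+t-\xi_*\le\rho\sqrt k\,\underline w/4. \tag{6}$$

If all $b_i=0$, then $\underline w=W$ and the left side is at most $3W$. Otherwise $b_*\ge t$. The left side is then at most $3w(t)$ in cases (i) and (ii), and at most zero in case (iii). Since $\underline w\ge w(2D)\ge\{t/(2D)\}^qw(t)$, (6) follows.

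For $v\in[0,D/(2\phi)]$ define

$$b_i'=\{z_i-\phi v-w(b_i)\}_+,\qquad z_*=\xi_*+\phi\sum_i(z_i-b_i'),\qquad b_*'=\{z_*-w(b_*)\}_+.$$

We have $z_i-\phi v\ge0$, $0\le b_i'\le2D$ and $z_i-b_i'\ge\min(\underline w,D/2)$. Also $\phi b_*'\le\phi D+2\rho^2D\le D/2$.

If $\underline w\le2D$, then $z_*\ge\xi_*+\rho\sqrt k\,\underline w/4$, and (6) gives $b_*'\ge t$. If $\underline w>2D$, then all $b_i'=0$ and $z_*\ge-D+\rho\sqrt kD/2\ge0$. In both cases $b'$ is trapped and $z_*\ge0$.

A sweep produces this $b'$ with $v=b_*$. For an LLA or CCCP step, the continuous map $v\mapsto b_*'$ sends $[0,D/(2\phi)]$ into itself, so it has a fixed point. Since $b\ge0$ on the block, both convex surrogates have slope $w(b_j)$ on the positive half line and are minimized at zero. At the fixed point, $b'$ therefore satisfies the optimality conditions. The problem is strictly convex on the block, so $b'$ is its solution. ∎

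*Proof of Proposition 1.* Take one block of size $s$, with $t=\sqrt L/4$ and $D=(t/2)(\rho\sqrt s/12)^{1/q}$. For $L\ge2$,

$$\Pr(\xi_*\ge t)\ge1-\Phi(0.26\sqrt L)\ge2e^{-L}=2\delta.$$

For $s\ge s_0$, we have $t\le 2D$ and (5) fails with probability less than $\delta$. When both $\xi_*\ge t$ and (5) hold, Lemma 1(i) applies to every step of every run. ∎

*Proof of Proposition 2.* Take one block of size $k=\lfloor s/2\rfloor$, and $\lfloor s/(2k_0)\rfloor$ blocks of size $k_0=\lceil144/\rho^2\rceil$. Let $t=\sqrt{\log s}/4$ and $D=(t/2)(\rho\sqrt k/12)^{1/q}$.

For large $s$, each small block has $\xi_*\ge2t$ with probability at least $s^{-1/2}$. Hence, with probability tending to one, (5) holds, some small block has $\xi_*\ge2t$, and the large block has $\xi_*\ge-t$. On this event a fixed run is trapped in the large block if $w(t)\ge t$, and in that small block otherwise. ∎

### A.2. The noise seen by an adaptive search

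The next lemma concerns a search that must choose a covariate before seeing its noise. The bound does not involve $p$.

**Lemma 2.** *Assume Condition 2.1. Let $j_1,\dots,j_m$ be indices such that each $j_i$ is a measurable function of $\beta^o,\xi_{j_1},\dots,\xi_{j_{i-1}}$. For $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\max_{i\le m}|\xi_{j_i}|\le6\sqrt{\kappa(\log m+x)}.$$

*Proof.* Let $\mathcal F_i=\sigma(\beta^o,\xi_{j_1},\dots,\xi_{j_i})$. Let $\Pi_i$ be the projection on the span of $X_S,x_{j_1},\dots,x_{j_i}$. Let $f_i$ be the unit vector along $(I-\Pi_{i-1})x_{j_i}$, or zero if that vector vanishes. Put

$$g_i=f_i^\top\varepsilon,\qquad h_i=\sum_{k\le i}g_kf_k=(\Pi_i-\Pi_0)\varepsilon.$$

Given $\mathcal F_{i-1}$, observing $\xi_{j_i}$ is equivalent to observing $g_i$. By induction, $(I-\Pi_i)\varepsilon$ has law $N(0,I-\Pi_i)$ given $\mathcal F_i$. Each $g_i$ is thus conditionally standard normal or zero. It follows that $\|h_m\|\le\sqrt m+\sqrt{2x}$ with probability at least $1-e^{-x}$.

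Let $T_i$ consist of $j_i$, the $m$ indices with largest $|x_j^\top h_{i-1}|$, and the $m$ indices with largest $|x_j^\top f_i|$. This set is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the variable $\xi_j-x_j^\top h_{i-1}$ is centered normal with variance at most one. There are at most $3m^2$ pairs $(i,j)$ with $j\in T_i$. With probability at least $1-e^{-x}$, all of them satisfy

$$|\xi_j-x_j^\top h_{i-1}|\le\sqrt{2\log(6m^2)+2x}.$$

Take $j\in\{j_1,\dots,j_m\}$, and let $i$ be the first time that $j\in T_i$. If $i=1$, then $h_{i-1}=0$. Otherwise $j\notin T_{i-1}$, and (4) gives

$$|x_j^\top h_{i-1}|\le\sqrt{\kappa/m}\,(\|h_{i-2}\|+|g_{i-1}|)\le\sqrt{2\kappa/m}\,\|h_m\|\le\sqrt{2\kappa}\,(1+\sqrt{2x}).$$

Adding the last two bounds proves the lemma. ∎

### A.3. Sweeps with a fixed penalty

Assume Conditions 1 and 2.1–2.2 from now on. Let $\Omega$ be the event that $\|\beta^o-\beta_0\|_\infty\le D/2$ and $\|\xi\|_\infty\le W/4$. Put $B=\sqrt s\,w(D/4)$. With $\Delta=b-\beta^o$, the penalized loss at $b$ minus its value at $\beta^o$ is

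$$G(b)=\tfrac12\|X\Delta\|^2-\xi^\top\Delta+\sum_j\{p_\varpi(|b_j|)-p_\varpi(|\beta_j^o|)\}.$$

For the analysis we introduce *guarded sweeps*. They have a cap $N\le m-1$, a starting vector $b^0$, and a working set $E$. Initially $E=E^0\supseteq S\cup\mathrm{supp}(b^0)$, with $|E^0|\le N$.

When a sweep reaches $j\notin E$ with current vector $b$, the index is *flagged* if $|\{\Sigma(b-\beta^o)\}_j|\ge W/2$. A flagged index is added to $E$ and updated if $|E|<N$, and is *refused* otherwise. Coordinates in $E$ are updated as usual, and the others stay at zero. The stopping rule is unchanged.

By (3), on $\Omega$ an ordinary sweep also leaves an unflagged index at zero. So guarded and ordinary sweeps coincide if no index is refused.

**Lemma 3.** *Assume $\Omega$, $W\le D/(16\kappa)$, $w(\theta)\ge\theta>0$ and $B\le W/(8\kappa^2)$. Suppose that $|\xi_j|\le\theta/(4\kappa)$ for every $j$ that ever belongs to $E$. Put $\Gamma=G(b^0)+\kappa B^2$.*

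*(a) The guarded sweeps stop after at most $1+2\Lambda^2\Gamma$ sweeps.*

*(b) If $|E^0|+512\kappa^4\Lambda^2\Gamma/W^2<N+1$, no index is refused.*

*(c) If the last sweep goes from $b$ to $b'$ and $F=\mathrm{supp}(b')\setminus S$, then*

$$\max(\|b-\beta^o\|,\|b'-\beta^o\|)\le3\kappa(B+1),\qquad\sqrt{|F|}\le7\kappa^2(B+1)/\theta.$$

*Proof.* Let $U$ be the strictly upper triangular part of $\Sigma$. For $|J|\le m$, repeated halving writes $U_{JJ}$ as a sum of at most $\lceil\log_2m\rceil$ matrices. Each is made of submatrices of $\Sigma_{JJ}$ on disjoint rows and disjoint columns, and so has norm at most $\kappa$. Hence $\|U_{JJ}\|\le\Lambda$. This bound is classical for Gauss–Seidel iterations (Oswald, 1994).

Consider a sweep from $b$ to $b'$, with working set $E$ at its end. Put $u=b'-b$, $\Delta=b-\beta^o$ and $\Delta'=b'-\beta^o$. The optimality condition of the $j$th update is

$$r_j:=\xi_j-(\Sigma\Delta')_j+(Uu)_j\in w(|b_j|)\,\partial|b_j'|,\qquad j\in E. \tag{7}$$

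For $j\in S$, either $|b_j|\ge D/4$ or $|\Delta_j|\ge D/4$. Hence $|r_j|\le w(D/4)+|\Delta_j|/(4\kappa)$. For $j\in E\setminus S$, the cases $|b_j|\le\theta$ and $|b_j|>\theta$ both give

$$(\xi_j-r_j)b_j'\le|b_j||b_j'|/(4\kappa). \tag{8}$$

Multiply (7) by $\Delta_j'$, sum over $E$, and use Condition 2.1. This yields

$$\|\Delta'\|\le\kappa B+\|\Delta\|/4+\kappa\Lambda\|u\|.$$

Apart from the last term, this is the usual contraction for multi-stage methods (Huang and Zhang, 2012; Zhang, 2013). Since $\|\Delta\|\le\|\Delta'\|+\|u\|$,

$$\max(\|\Delta\|,\|\Delta'\|)\le2\kappa B+3\kappa\Lambda\|u\|. \tag{9}$$

Next we bound $G$ from below at any iterate. For $j\in S$, the cases $|\Delta_j|\le D/4$ and $|\Delta_j|>D/4$ show that the penalty difference is at least $-w(D/4)|\Delta_j|-\Delta_j^2/(4\kappa)$. For $j\notin S$, the penalty difference minus $\xi_jb_j$ is at least $-b_j^2/(4\kappa)$. Therefore

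$$G(b)\ge\|\Delta\|^2/(4\kappa)-B\|\Delta\|\ge-\kappa B^2.$$

Each coordinate update minimizes a 1-strongly convex majorant of $G$ that agrees with $G$ at the old value. A sweep therefore lowers $G$ by at least $\|u\|^2/2$. Summing over sweeps gives $\sum\|u\|^2\le2\Gamma$, which proves (a).

In a given sweep, let $J$ consist of the added indices and the first refused index, if there is one. Then $|E\cup J|\le m$, and $|(\Sigma\Delta+U^\top u)_j|\ge W/2$ on $J$. By (9),

$$\sqrt{|J|}\,W/2\le\kappa\|\Delta\|+\Lambda\|u\|\le W/4+4\kappa^2\Lambda\|u\|.$$

Thus $|J|\le256\kappa^4\Lambda^2\|u\|^2/W^2$, and $\sum|J|\le512\kappa^4\Lambda^2\Gamma/W^2$. A refusal would force $\sum|J|\ge N+1-|E^0|$. This proves (b).

In the last sweep $\Lambda\|u\|\le1$, so (9) gives the first claim of (c). By (7), $\|(r-\xi)_E\|\le4\kappa^2(B+1)$. Each $j\in F$ has $|b_j|>\theta$ or $|r_j-\xi_j|\ge3\theta/4$. Counting both kinds gives $|F|\le38\kappa^4(B+1)^2/\theta^2$. ∎

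**Lemma 4.** *Assume Conditions 3.1–3.2 and $B\le W/(8\kappa^2)$. With probability at least $1-\delta/2$, the sweeps that follow the Lasso step coincide with guarded sweeps satisfying the hypotheses of Lemma 3, with $\Gamma\le18\kappa sW^2$.*

*Proof.* Let $b^0$ be a Lasso solution, $\Delta=b^0-\beta^o$ and $g=X^\top(y-Xb^0)$. On $\Omega$, the optimality conditions give

$$\|X\Delta\|^2\le W\|\Delta_S\|_1-\tfrac34W\|\Delta_{S^c}\|_1,$$

so $\|\Delta\|_1\le3\sqrt s\|\Delta\|$. Split the coordinates of $\Delta$, in decreasing order of size, into groups of $m$. Condition 2.1 then gives

$$\|X\Delta\|\ge\kappa^{-1/2}\|\Delta\|-2\sqrt{\kappa/m}\,\|\Delta\|_1\ge\tfrac12\kappa^{-1/2}\|\Delta\|.$$

Hence $\|X\Delta\|\le2\sqrt{\kappa s}\,W$ and $\|\Delta\|_1\le12\kappa sW$. The penalty is $W$-Lipschitz, so $G(b^0)\le17\kappa sW^2$ and $\Gamma\le18\kappa sW^2$.

The Lasso residual is the projection of $y$ on the convex set $\{z:\|X^\top z\|_\infty\le W\}$. Each $g_j$ is therefore a 1-Lipschitz function of $\varepsilon$; Bellec and Tsybakov (2017) use this kind of Lipschitz property to bound prediction error. By Gaussian concentration, $\Omega$ and $\|g-\mathbb Eg\|_\infty\le W/4$ hold together outside an event of probability at most

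$$2se^{-D^2/(8\kappa)}+4pe^{-W^2/32}\le\delta/4.$$

Define the non-random set $E^0=S\cup\{j:|\mathbb Eg_j|\ge3W/4\}$. On the good event, $\mathrm{supp}(b^0)\subseteq E^0$, and every $j\in E^0\setminus S$ has $|x_j^\top X\Delta|\ge W/4$. This event is not empty, so (4) gives $|E^0|\le65\kappa^2s$.

Run guarded sweeps with cap $m-1$ from the unique Lasso solution restricted to $E^0$. On the good event that solution is $b^0$. By (3), the restricted solution and all later updates depend on the data only through $\beta^o$ and the $\xi_j$ with $j$ already in $E$. The same is true of the decision to flag an index.

Lemma 2 therefore applies to the members of $E$ in order of arrival, padded to length $m$ by repetition. Take $x=L+3$. Since $\log m\le C\log s$ and $A$ is large, all members satisfy $|\xi_j|\le\theta/(4\kappa)$ outside an event of probability $\delta/4$.

Finally, for $M$ large, $65\kappa^2s+512\cdot18\kappa^5\Lambda^2s<m$. By Lemma 3(b), no index is refused. ∎

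*Proof of Proposition 3.* We have $B\le\theta/A\le W/A$, so Lemma 4 applies. Since $\theta\ge A$, Lemma 3(c) gives $\sqrt{|F|}\le14\kappa^2/A<1$ and $\|\hat\beta-\beta^o\|\le6\kappa\theta/A\le\theta<D/2$. On $\Omega$ this implies that all signs are correct. ∎

### A.4. Proof of Proposition 4

Here $D=K(\log p+s^{1/q}L)^{1/2}$ and $\theta_l\le2A\{L(1+\log s)\}^{1/2}$. For $K$ large, $W\ge2^q\theta_l$, so $\tau_l\le\theta_l$. At stage $l$ we thus have $w(t)\le\theta_l(2\theta_l/t)^q$, and the corresponding value of $B$ satisfies

$$B_l\le\theta_l\{8\theta_l/(K\sqrt L)\}^q\le\min\{\theta_l^{q+1},\,W/(8\kappa^2)\}. \tag{10}$$

The last bound holds for large $K$ because every power of $\log s$ is $O(s^{1/(2q)})$.

Call a stage *good* if its sweeps coincide with guarded sweeps satisfying the hypotheses of Lemma 3 at $\theta=\theta_l$. By Lemma 4, stage $l_0$ is good with probability at least $1-\delta/2$. We show that this property passes from stage $l\ge2$ to stage $l-1$.

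Write $\theta=\theta_l$ and $H=\theta^{q+2}$. Since $l_0\ge2$, we have $L<\log s$, so $H$ is bounded by a constant times a power of $\log s$. For $s\ge s_0$, both $s$ and $W$ therefore exceed each fixed power of $H\Lambda$ needed below.

Suppose stage $l$ is good. Let $b,b',u,r,F$ refer to its last sweep, and put $v=b'_{S^c}$. By Lemma 3(c) and (10),

$$\|b-\beta^o\|,\ \|b'-\beta^o\|\le H,\qquad|F|\le H^2,\qquad\|v\|_1\le H^2. \tag{11}$$

*Step 1: an equation for the false coefficients.* Let $\tilde\Sigma=X^\top(I-\Pi_0)X$. As a Schur complement, $\tilde\Sigma_{FF}$ has eigenvalues in $[1/\kappa,\kappa]$. For $i\in S$ put $r_i^o=\mathrm{sgn}(\beta_i^o)w(|\beta_i^o|)$, and define

$$h=\Pi_0(y-Xb')=X_S\Sigma_{SS}^{-1}(r-Uu)_S,\qquad h^o=X_S\Sigma_{SS}^{-1}r_S^o.$$

Since $H\le D/4$, (7) gives $r_i=\mathrm{sgn}(\beta_i^o)w(|b_i|)$ on $S$. For $t\ge D/4$ we have $|w'(t)|\le qw(t)/t\le4q\theta/D$. Hence $\|r_S-r_S^o\|\le4q\theta H/D\le1$.

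As $\|(Uu)_E\|\le1$, it follows that $\|h-h^o\|\le2\sqrt\kappa$. Also $\|h^o\|\le\sqrt\kappa B_l\le H$. Decomposing $y-Xb'$ along $\Pi_0$ and $I-\Pi_0$ turns (7) into

$$(\tilde\Sigma v)_j=\xi_j-r_j+x_j^\top h^o+\zeta_j,\qquad j\in F, \tag{12}$$

where $\zeta=Uu+X^\top(h-h^o)$ and $\|\zeta_F\|\le3\kappa$.

*Step 2: locating the false coefficients.* Let $V^0=\{j\notin S:|x_j^\top h^o|\ge1/H\}$. Obtain $V^k$ from $V^{k-1}$ by adding every $j\notin S$ for which $|\tilde\Sigma_{ji}|\ge H^{-3}$ for some $i\in V^{k-1}$. These sets depend on the data only through $\beta^o$. Whenever $\min_S|\beta_i^o|\ge D/2$, (4) gives $|V^0|\le\kappa H^4$ and $|V^k|\le(2\kappa H^6)^{k+1}$.

For $k\ge1$, split $v$ into its parts $v^{\rm in}$ on $V^{k-1}$, $v^{\rm mid}$ on $V^k\setminus V^{k-1}$, and $v^{\rm out}$ outside $V^k$. Take the inner product of (12) with $v^{\rm out}$. By (11), $\|v^{\rm out}\|_1\le H\|v^{\rm out}\|$ and $\|v^{\rm in}\|_1\le H^2$. The left side is therefore at least

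$$\|v^{\rm out}\|\big(\|v^{\rm out}\|/\kappa-\kappa\|v^{\rm mid}\|-1\big).$$

By (8) and $\|u\|\le1$, the right side is at most

$$\|v^{\rm out}\|\big\{(\|v^{\rm out}\|+1)/(4\kappa)+1+3\kappa\big\}.$$

Thus $\|v^{\rm out}\|\le\frac43\kappa^2\|v^{\rm mid}\|+8\kappa^2$. With $\alpha_k=\sum_{j\notin V^k}v_j^2$, this gives

$$\alpha_k\le4\kappa^4(\alpha_{k-1}-\alpha_k)+128\kappa^4.$$

We now use the hole-filling device of Widman (1971). With $\omega=4\kappa^4/(1+4\kappa^4)$, the last inequality rearranges to

$$\alpha_k-128\kappa^4\le\omega(\alpha_{k-1}-128\kappa^4).$$

Since $\alpha_0\le H^2$, we get $\alpha_R\le144\kappa^4$ for $R=\lceil2\log H/\log(1/\omega)\rceil$.

Suppose that $j\in F\setminus V^{R+1}$. Then $|b_j|\le12\kappa^2+1\le\theta$, so $|r_j|\ge\theta$. On the other hand, $|(\tilde\Sigma v)_j|\le\kappa\sqrt{\alpha_R}+H^{-3}\|v\|_1$, and (12) gives

$$|r_j|\le\theta/4+12\kappa^3+2+3\kappa<\theta.$$

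This is a contradiction. Hence $F\subseteq V_l:=V^{R+1}$, and $\log|V_l|\le C\log^2\theta_l$, where $C$ does not depend on $A$.

*Step 3: the next stage.* The set $V_l$ is independent of $\xi$. Conditionally on any $\beta^o$ with $\min_S|\beta_i^o|\ge D/2$, and for $A$ large,

$$\Pr\Big\{\max_{j\in V_l}|\xi_j|>\frac{\theta_{l-1}}{4\kappa}\Big\}\le2\exp\Big(C\log^2\theta_l-\frac{\theta_l^2}{128\kappa^2}\Big)\le e^{-4^lL}.$$

These bounds sum over $l\ge2$ to at most $\delta/2$. We exclude all these events.

Now run guarded sweeps at stage $l-1$ from $b'$, with $E^0=S\cup F$ and cap $N=|E^0|$. The working set cannot grow, so the noise hypothesis of Lemma 3 holds. By (10) and (11),

$$\Gamma\le\kappa H^2/2+2WH^2+B_{l-1}H+\kappa B_{l-1}^2\le CWH^2.$$

Hence $512\kappa^4\Lambda^2\Gamma/W^2<1$, and Lemma 3(b) shows that no index is refused. Stage $l-1$ is good.

*Step 4: conclusion.* With probability at least $1-\delta$, stage 1 is good. Here $\theta_1=2A\sqrt L$, and (10) gives $B_1\le\theta_1(16A/K)^q\le\sqrt L$ for $K$ large. By Lemma 3(c), $\sqrt{|F|}\le7\kappa^2/A<1$ and $\|\hat\beta-\beta^o\|\le6\kappa\sqrt L<D/2$. This proves the proposition. The sweep count in Section 3 follows from Lemma 3(a) and the bounds on $\Gamma$. ∎

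### A.5. Proofs of Theorem 1 and Corollary 1

Fix any design satisfying Condition 2.1. Consider the $p$ coefficient vectors with one non-zero entry, equal to $D$. Their pairwise Kullback–Leibler divergences are at most $2D^2$. If $D^2=(\log p)/8$, Fano's inequality shows that every selector errs with probability at least $1/2$ for one of them. Together with Propositions 1 and 2, this gives both lower bounds in Theorem 1.

Proposition 4 gives the upper bound on $d_{\rm cal}$. For $d_{\rm fix}$, take

$$D=K\{\log p+s^{1/q}\log(s/\delta)\}^{1/2},\qquad W=D/(16\kappa),\qquad\theta=A\{\log(s/\delta)\}^{1/2}.$$

Choose $\tau$ so that $w(\theta)=\theta$. As in (10), $B\le\theta(8A/K)^q\le\theta/A$, so Proposition 3 applies.

For SCAD and MCP, $W=\lambda$. The equation $w(\theta)=\theta$ holds at $\theta=\lambda$ and $\theta=a\lambda/(a+1)$, respectively, and $B=0$ once $D\ge4a\lambda$. Taking $\lambda$ to be a large multiple of $\{\log(p/\delta)\}^{1/2}$, Proposition 3 applies whenever $D^2\ge C\log(p/\delta)$.

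Corollary 1 follows from these bounds and the Fano bound, with $\delta=1/\log n$ for sufficiency and $\delta=e^{-2}$ for necessity. ∎
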